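# Decentralized Matrix Sensing over Arbitrary Connected Networks: Hitting Times Govern the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized gradient descent with small random initialization for over-parameterized matrix sensing. The existing guarantee, due to Maros and Scutari, requires the mixing rate $\rho$ of the $m$-agent network to be $O(m^{-6})$. We prove that the same algorithm recovers the ground truth on every connected network, assuming a restricted isometry property (RIP) only for the pooled data. The topology enters through one number, which limits the stepsize and is essentially the excess hitting time of the gossip random walk. A lower bound valid for all stepsizes shows that this dependence is optimal, up to a constant on vertex-transitive networks and up to a logarithm on all networks. In particular, for fixed rank and condition number, a centralized stepsize is admissible once $\rho\lesssim m^{-1/2}$, and the exponent $1/2$ is sharp. The dependence of the sample size and the stepsize on the condition number also improves.

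## 1 Introduction

Matrix sensing is a standard model for understanding why gradient methods prefer simple solutions. In its decentralized form, $m$ agents on a connected graph estimate a positive semidefinite matrix $Z^\star\in\mathbb R^{d\times d}$ of rank $r^\star$ from $N=mn$ measurements. Agent $i$ holds $n$ of them,

$$y_j=\langle A_j,Z^\star\rangle,\qquad j\in\mathcal D_i,\tag{1}$$

with $A_j$ symmetric. For a search rank $r\ge r^\star$, the agents solve

$$\min_{U\in\mathbb R^{d\times r}}\ \frac1m\sum_{i=1}^m f_i(U),\qquad f_i(U)=\frac1{4n}\sum_{j\in\mathcal D_i}\big(y_j-\langle A_j,UU^\top\rangle\big)^2 .\tag{2}$$

Given a gossip matrix $W=(w_{ij})$ and a stepsize $\alpha$, they iterate

$$V_i^t=\sum_j w_{ij}U_j^t,\qquad U_i^{t+1}=\sum_j w_{ij}\big(V_j^t-\alpha\nabla f_j(V_j^t)\big).\tag{3}$$

Maros and Scutari [1, Theorem 1] proved that (3) approximately recovers $Z^\star$ from a small random initialization if

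$$\rho:=\|W-1_m1_m^\top/m\|\lesssim \frac{\delta^2}{m^6\kappa^4r^\star}.$$

Here $\delta$ is the RIP constant and $\kappa^2$ is the condition number of $Z^\star$. Each averaging step must therefore be almost exact, which on a sparse graph takes many communication rounds. They regard a requirement of this kind as unavoidable, citing experiments in which the algorithm fails as $m$ grows with $\rho$ and $\alpha$ fixed.

We show that the actual constraint couples $W$ with $\alpha$ and can be met on every connected network.

### 1.1 Related works

• **Implicit regularization over networks:** The closest work is [1], which to our knowledge remains the best guarantee for (3) on this problem. Wu and Sun [2] study the analogous question for sparse regression, also under a connectivity condition.

• **Centralized matrix sensing:** Recovery from small initialization was proved in [3, 4]. We borrow from [4] the two-phase organization and the splitting into signal and noise. Wind [5] treats gradient descent with adversarial multiplicative perturbations, a viewpoint we also use. For wide factors, that work allows much larger initializations than we do and obtains errors nearly quadratic in their scale. In our notation, both [4] and [5] assume $\delta\lesssim\kappa^{-4}(r^\star)^{-1/2}$. With Gaussian data, known rank and spectral initialization, a sample size linear in $r^\star$ suffices [6]; we do not obtain that here.

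• **Topology beyond the spectral gap:** General analyses of decentralized gradient methods assume that each local loss is globally smooth [7], which fails for (2). Finer graph parameters appear in [8, 9]. In [9], the sum $\sum_{j\ge2}\lambda_j(W)^2/(1-\lambda_j(W)^2)$ controls the effect of stochastic gradient noise, while the deterministic terms still depend on the spectral gap. Our parameter equals this sum on vertex-transitive networks.

### 1.2 Major contributions

• **Guarantees:** With the network parameter $h$ of Definition 2, our Theorem 1 compares with [1] as follows.

| | [1] | This paper |
|---|---|---|
| Network | $\rho\lesssim\delta^2/(m^6\kappa^4r^\star)$ | any $\rho<1$ |
| RIP constant | $\kappa^{-4}(r^\star)^{-1/2}$ | $\kappa^{-2}(r^\star)^{-1/2}$ |
| Gaussian samples | $d(r^\star)^2\kappa^8$ | $d(r^\star)^2\kappa^4$ |
| Normalized stepsize | $\kappa^{-4}$ | $(1+r^\star\kappa^2h)^{-1}$ |
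| Error at initialization scale $\mu$ | $\mu^{21/16}$ at one time, $\mu^{1/8}$ on a window | $\mu^{1.9}$ on a window |

On the networks allowed in [1], $r^\star\kappa^2h\lesssim1$. Theorem 2 gives the corresponding lower bounds on the network dependence.

• **Convergence analysis:** We write each local iterate exactly as a matrix multiple of the network average. We then control the multipliers in a factorization norm for which the pooled RIP holds with no loss in $m$. This takes the place of the in-network RIP of [1], whose tolerance contains a factor $m^5$.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Set

$$\lambda=\lambda_{r^\star}(Z^\star),\qquad \kappa^2=\|Z^\star\|/\lambda,\qquad F=\|Z^\star\|_F,\qquad |B|=\|B\|_F+\|B\|_*/\sqrt{r^\star}.$$

A *family* $S=(S_i)_{i\le m}$ consists of matrices of a common size with $d$ rows, and is identified with their vertical stack. Its mean is $\operatorname{avg}S_i$, and $\mathbf 1B$ is the constant family $B$. An $m\times m$ matrix acts on families through its Kronecker product with $I_d$. For square matrices $D_i$, we write $DS=(D_iS_i)_i$.

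Let $\mathcal A_i(B)=n^{-1/2}(\langle A_j,B\rangle)_{j\in\mathcal D_i}$, $\mathcal H_i=\mathcal A_i^*\mathcal A_i$ and $\mathcal H=\operatorname{avg}\mathcal H_i$. Then $\nabla f_i(U)=\mathcal H_i(UU^\top-Z^\star)U$. The pooled operator $\mathcal A$ is normalized so that $\|\mathcal A(B)\|^2=\operatorname{avg}\|\mathcal A_i(B)\|^2$.

We measure the error by

$$\operatorname{err}_t=\max_{i,j}\|U_i^t(U_j^t)^\top-Z^\star\|_F/\|Z^\star\|,$$

which dominates the root-mean-square error used in [1].

### 2.2 Basic definitions and assumptions

**Definition 1** (RIP). *$\mathcal A$ satisfies the $(\delta,s)$-RIP if $\big|\|\mathcal A(B)\|^2-\|B\|_F^2\big|\le\delta\|B\|_F^2$ for all symmetric $B$ of rank at most $s$.*

For suitably normalized Gaussian measurements, this holds with high probability once $N\gtrsim ds/\delta^2$ [10].

**Assumption 1.** *$W$ is symmetric, $W1_m=1_m$, and $\rho=\|W-J\|<1$, where $J=1_m1_m^\top/m$.*

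Every connected graph supports such a matrix. Put $Q=W^2-J\succeq0$.

**Definition 2** (network parameters).

$$h_\tau=m\max_i[Q^\tau]_{ii},\qquad h=\sum_{\tau\ge1}h_\tau,\qquad \underline h=m\max_i\sum_{\tau\ge1}[Q^\tau]_{ii}.$$

If $W$ is entrywise nonnegative, then $m-1+\underline h$ is the largest expected hitting time of a vertex for the chain $W^2$ started from the uniform distribution [11, Chapter 2]. The proofs do not use this interpretation.

**Lemma 1.** *Under Assumption 1:*

*(i) We have*
$$\frac{\rho^2}{1-\rho^2}\le\sum_{j\ge2}\frac{\lambda_j(W)^2}{1-\lambda_j(W)^2}\le\underline h\le h\le\frac{(m-1)\rho^2}{1-\rho^2}.$$
*The three middle terms coincide if $W$ is invariant under a transitive group of permutations.*

*(ii) $h\le\underline h\,(2+\log(2+\underline h))$.*

*(iii) If $\gamma\ge1$ and $\gamma\rho\le1$, then $\sum_{\tau\ge1}h_\tau\gamma^\tau\le2\gamma h$.*

### 2.3 A factorization norm and in-network bounds

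For a family $S$, define

$$\|S\|_{\rm net}=\inf\big\{\|\Xi\|:\ S=(C\otimes I_d)\Xi,\ \ C\in\mathbb R^{m\times\ell}\text{ has rows of norm at most }1,\ \ell\ge1\big\}.$$

This is a block variant of the classical $\gamma_2$ factorization norm [12]. It satisfies the triangle inequality (Appendix D.2), and directly from the definition,

$$\max_i\|S_i\|\le\|S\|_{\rm net}\le\|S\|,\qquad \|SB\|_{\rm net}\le\|S\|_{\rm net}\|B\|,\qquad \|\mathbf 1B\|_{\rm net}=\|B\|.$$

For a family $\Delta$ of $d\times d$ matrices, let $\operatorname{res}(\Delta)=(\operatorname{avg}\|\mathcal A_i(\Delta_i)\|^2)^{1/2}$.

**Lemma 2.** *Let $\mathcal A$ satisfy the $(\delta,r^\star+1)$-RIP with $\delta\le1$. Then $\|\mathcal H(B)-B\|\le\delta|B|$ for all symmetric $B$. Moreover, for all families $S,S',\Delta$ and matrices $B$ of compatible sizes, with $D_i=\mathcal H_i(\Delta_i)$:*

*(a) $\operatorname{res}\big((S_iBS_i'^\top)_i\big)\le2\|S\|_{\rm net}\|S'\|_{\rm net}|B|$;*

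*(b) $\|\operatorname{avg}S_i^\top D_iS_i'\|\le4\operatorname{res}(\Delta)\|S\|_{\rm net}\|S'\|_{\rm net}$;*

*(c) $\|Q^\tau DS\|_{\rm net}\le4h_\tau\operatorname{res}(\Delta)\|S\|_{\rm net}$ for every $\tau\ge1$.*

## 3 Main Results

Throughout, the entries of $U_1^0,\dots,U_m^0$ are independent centered Gaussians of variance $\mu^2\|Z^\star\|m/r$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $W$ satisfy Assumption 1, let $r^\star\le r\le d$, and let $p\in(0,1)$. Suppose that $\mathcal A$ satisfies the $(\delta,r^\star+1)$-RIP and*

$$\delta\le\frac{c\lambda}{F},\qquad 0<\alpha\le\frac{c}{\|Z^\star\|+hF^2/\lambda},\qquad 0<\mu\le\Big(\frac{10md\kappa}{p}\Big)^{-400\kappa^2}.\tag{4}$$

*Then, with probability at least $1-p$, the iterates of (3) satisfy*

$$\operatorname{err}_t\le\max\big\{\mu^{-2}e^{-\alpha\lambda t/5},\ \mu^{1.9}\big\}\qquad\text{for all }0\le t\le t_{\max}:=\frac{\mu^{-1.9}}{\alpha\lambda}.\tag{5}$$

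*If $r=r^\star$, then on the same event $\operatorname{err}_t\le\mu^{-2}e^{-\alpha\lambda t/5}$ for all $t\ge0$.*

Since $F\le\sqrt{r^\star}\kappa^2\lambda$, we obtain the following.

**Corollary 1.** *Take the largest stepsize in (4). With probability at least $1-p$, $\operatorname{err}_t\le\mu^{1.9}$ for all $t\in[\hat t,t_{\max}]$, where*

$$\hat t=\frac{20\log(1/\mu)}{\alpha\lambda}\lesssim(\kappa^2+r^\star\kappa^4h)\log(1/\mu).$$

The network dependence is necessary already in rank one.

**Theorem 2.** *Let $r=r^\star=1$, $d\ge2$ and $\mu>0$, and let $W$ satisfy Assumption 1.*

*(a) There are measurement matrices with $\delta=0$ such that, for every $\alpha>0$, almost surely*
$$\limsup_{t\to\infty}\operatorname{err}_t^{1/t}\ge\frac{\underline h}{1+\underline h}.$$

*(b) Let $\mathcal A$ be any operator with the $(1/2,2)$-RIP. For all but finitely many $\alpha$ satisfying $\alpha\|Z^\star\|\,d\min_i[W^2]_{ii}>4n$, almost surely $\operatorname{err}_t\not\to0$.*

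• *On the network dependence:* In rank one, Theorem 1 gives the linear rate $1-\Omega(1/(1+h))$. By Theorem 2(a), no stepsize guarantees a rate better than $1-1/(1+\underline h)$. By Lemma 1, these bounds match up to a constant for vertex-transitive $W$, and up to a logarithm in general.

For lazy uniform weights, $h$ is of order $m^2$ on the ring, $m\log m$ on the two-dimensional torus, and $m$ on bounded-degree regular expanders. The spectral-gap bound in Lemma 1(i) would give $m^3$ and $m^2$ in the first two cases.

• *On centralized stepsizes:* The choice $\alpha\asymp1/\|Z^\star\|$ is admissible once $\rho\lesssim(mr^\star\kappa^2)^{-1/2}$. To see that the exponent of $m$ is sharp, take rank one, Gaussian data with $N\asymp d$, and $W=\rho I+(1-\rho)J$. Then $[W^2]_{ii}\ge\rho^2$, so Theorem 2(b) applies once $\alpha\|Z^\star\|\rho^2m$ exceeds a constant. This agrees with the breakdown observed in [1] at fixed $\alpha$ and $\rho$.

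• *On multiple communication rounds:* These are now optional, although they can lower the total cost when $h$ is large. Replacing $W$ by $W^K$ with $K\asymp\log(2mr^\star\kappa^2)/(1-\rho)$ gives $O(\kappa^2\log(1/\mu))$ iterations, against $O(\kappa^6\log(1/\mu))$ in [1].

• *Limitations:* We assume $r\le d$. As in [1], $\mu$ is exponentially small in $\kappa^2$, but our bound is more restrictive: its base is $10md\kappa/p$ instead of $\kappa^2\sqrt{d/r}$. The base affects $\hat t$ logarithmically. We do not claim optimality in $r^\star$ or $\kappa$, and the constants are not optimized.

### 3.1 Sketch of the proof of Theorem 1

Let $X_t=\operatorname{avg}V_i^t$. We construct matrices $S_i^t$ such that $V_i^t=(I+S_i^t)X_t$. The average then obeys

$$X_{t+1}=\big(I+\alpha(Z^\star-X_tX_t^\top+E_t)\big)X_t .$$

The perturbation $E_t$ is multiplicative, so it does not overwhelm the small singular values of $X_t$. At relative error $\varepsilon_t$, Lemma 2 gives $\|S^t\|_{\rm net}\lesssim\alpha hF\varepsilon_t$ and $\|E_t\|\lesssim(\delta F+\alpha hF^2)\varepsilon_t$, apart from a small transient. Under (4), the latter bound is a small multiple of $\lambda\varepsilon_t$.

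**Phase I (alignment):** The linearized iteration has exactly $d$ slow modes. After the other modes have decayed, the multiplicative representation holds and $X_t$ is aligned with the range of $Z^\star$.

**Phase II (growth and refinement):** The signal block of $X_tX_t^\top$ stays between $1-\varepsilon_t$ and $1+\varepsilon_t$ times its target, in the semidefinite order. The sequence $\varepsilon_t$ decays logistically, while the noise block grows slowly.

# Supplementary Material

## A Preliminaries: Consensus Multipliers and One-Step Estimates

Write $k=r^\star$. After rescaling and rotating, we may assume $\|Z^\star\|=1$ and $Z^\star=\operatorname{diag}(\Lambda,0)$ with $\lambda I_k\preceq\Lambda\preceq I_k$. Set

$$c=10^{-11},\qquad\theta=10^{-2},\qquad\beta=\alpha\lambda,\qquad g=1-\rho^2,\qquad\omega=10md\kappa/p .$$

Lemma 1(i) gives $1+h\ge1/g$. The hypotheses of Theorem 1 therefore imply

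$$\delta F\le c\lambda,\qquad\alpha hF^2\le c\lambda,\qquad\alpha\le cg,\qquad1\le F\le\sqrt d,\qquad\lambda/d\ge100\,\omega^{-2}.\tag{6}$$

For unit $v$ we have $\|\mathcal A_i(vv^\top)\|^2\le m\|\mathcal A(vv^\top)\|^2\le2m$. Hence

$$\|\mathcal H_i(B)\|\le\sqrt{2m}\,\|\mathcal A_i(B)\|,\qquad\|\mathcal H_i(XX^\top)\|\le2m\|X\|_F^2.\tag{7}$$

The lemmas of this appendix assume the hypotheses of Theorem 1 and are proved in Appendix D.

**The linearized iteration.** Let $D_i^\star=\mathcal H_i(Z^\star)$ and $\mathcal M=W(I+\alpha D^\star)W$, a symmetric $md\times md$ matrix.

**Lemma 3.** *We have $\|\mathcal M\|\le1+2\alpha$. There is a spectral projector $\Pi$ of $\mathcal M$, of rank $d$, such that $\|\mathcal M(I-\Pi)\|\le1-g/2$ and $\|\Pi\mathbf 1x\|\ge\|\mathbf 1x\|/2$ for all $x\in\mathbb R^d$.*

**Consensus multipliers.** Given $P\succeq0$ and a mean-zero family $S$ of $d\times d$ matrices, define

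$$R_i=I+S_i,\qquad\Delta_i=Z^\star-R_iPR_i^\top,\qquad D_i=\mathcal H_i(\Delta_i),$$
$$M=I+\alpha\operatorname{avg}D_iR_i,\qquad S^+=Q(S+\alpha DR)M^{-1}.\tag{8}$$

This is a Riccati decoupling of slow and fast variables, as in [13]. The family $S^+$ has mean zero. Since $W^2=J+Q$, setting $R_i^+=I+S_i^+$ gives

$$W^2(I+\alpha D)RX=R^+MX\qquad\text{for every }X.\tag{9}$$

If $V^t=RX$ and $P=XX^\top$, the left side is $V^{t+1}$. If $P=0$, it is one linearized step.

**Lemma 4.** *Let $s_*=\theta^2\lambda/(640F)$. Let $\varepsilon_t\in(0,1]$ satisfy $\varepsilon_{t+1}\ge(1-\alpha/4)\varepsilon_t$, and let $t_0\ge1$ satisfy $\varepsilon_{t_0}\ge1/2$. Run (8) from $S^0=0$ with inputs $P_0,P_1,\dots$. At time $t_0$, allow a mean-zero family $\tilde S$ with $\|\tilde S\|\le s_*/4$ to be added to $S^{t_0}$. Suppose that*

$$|Z^\star-P_s|\le4F\varepsilon_s,\qquad\|Z^\star-P_s\|\le2\qquad\text{for all }s<t.\tag{10}$$

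*Then $\|S^s\|_{\rm net}\le s_*\varepsilon_s$ for $s\le t$. Moreover, for $s<t$,*

$$\operatorname{res}(\Delta^s)\le44F\varepsilon_s,\qquad M_s=I+\alpha(Z^\star-P_s+E_s),\qquad\|E_s\|\le\theta^2\lambda\varepsilon_s .$$

**Signal and noise.** For a $(d-k)\times k$ matrix $T$, put $Y_T=\begin{bmatrix}I\\T\end{bmatrix}$ and $L_T=[-T,\ I]$. Every $P\succeq0$ whose leading $k\times k$ block $\Sigma$ is invertible has a unique representation

$$P=Y_T\Sigma Y_T^\top+\operatorname{diag}(0,\Omega),\qquad\Omega\succeq0,\qquad\operatorname{rank}\Omega=\operatorname{rank}P-k .$$

For any $T'$,

$$L_{T'}PY_0=(T-T')\Sigma,\qquad L_{T'}PL_{T'}^\top=\Omega+(T-T')\Sigma(T-T')^\top\succeq\Omega.\tag{11}$$

For $0<\varepsilon<1$, call $P$ *$\varepsilon$-regular* if

- **(R1)** $(1-\varepsilon)\Lambda\preceq\Sigma\preceq(1+\varepsilon)\Lambda$;
- **(R2)** $\|T\Lambda^{1/2}\|\le\theta\varepsilon\sqrt\lambda$;
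- **(R3)** $\|\Omega\|\le\theta^2\lambda\varepsilon(1-\varepsilon)/d$.

**Lemma 5.** *If $\|G\|\le2$ and $\tilde T=T-\alpha(T\Lambda-E')(I+\alpha G)^{-1}$, then*
$$\|\tilde T\Lambda^{1/2}\|^2\le(1-\beta)\|T\Lambda^{1/2}\|^2+2\alpha\|E'\|^2 .$$

**Lemma 6.** *Let $P$ be $\varepsilon$-regular. Then $|Z^\star-P|\le4F\varepsilon$ and $\|Z^\star-P\|\le2$. Let $M=I+\alpha(Z^\star-P+E)$, where $E$ need not be symmetric and $\|E\|\le\theta^2\lambda\varepsilon$. Then $P^+=MPM^\top$ satisfies (R1) and (R2) with*
$$\varepsilon^+=\varepsilon-\tfrac\beta4\varepsilon(1-\varepsilon),$$
*and $\|\Omega^+\|\le(1+9\theta^2\beta\varepsilon)\|\Omega\|$.*

## B Proof of Theorem 1

Define the deterministic quantities

$$t_0=\Big\lceil\frac{20\log\omega}{\beta}\Big\rceil,\qquad\zeta=e^{\beta t_0}\in[\omega^{20},2\omega^{20}],\qquad\ell_0=\frac{\mu^2\zeta^{1.8}}{4\omega^4},\qquad\nu=\mu^2\omega^2\zeta^{0.2}.$$

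They satisfy

$$\mu^2\le\ell_0\le1/2,\qquad\nu/\ell_0\le4\omega^{-26},\qquad\nu\le2\omega^6\mu^2.\tag{12}$$

Let $\varepsilon_{\min}=\mu^{1.95}$ if $r>k$, and $\varepsilon_{\min}=0$ if $r=k$. Put $\varepsilon_t=1-\ell_0$ for $t\le t_0$, and

$$\varepsilon_{t+1}=\max\big\{\varepsilon_t-\tfrac\beta4\varepsilon_t(1-\varepsilon_t),\ \varepsilon_{\min}\big\}\qquad(t\ge t_0).\tag{13}$$

This sequence meets the requirements of Lemma 4.

### B.1 Phase I

#### Step 1: Approximating the trajectory

Since $\mathbb E\|U^0\|_F^2=\mu^2m^2d$, Markov's inequality gives $\|U^0\|_F\le\mu\omega/4$ with probability at least $1-p/3$. We work on this event.

By (7), $\|U^{t+1}-\mathcal MU^t\|_F\le2\alpha m\|U^t\|_F^3$. We also have $e^{\alpha t_0}=\zeta^{\kappa^2}\le\omega^{21\kappa^2}$ and $\mu\le\omega^{-400\kappa^2}$. Induction with Lemma 3 gives, for $t\le t_0$,

$$\|U^t\|_F\le e^{3\alpha t}\|U^0\|_F\le\sqrt{\lambda/(2m)}.\tag{14}$$

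Summing the propagated errors,

$$\|U^{t_0}-\mathcal M^{t_0}U^0\|_F\le2m\,e^{10\alpha t_0}\|U^0\|_F^3\le\|U^0\|_F/\zeta .$$

Let the columns of $O\in\mathbb R^{md\times d}$ be an orthonormal basis of the range of $\Pi$. By Lemma 3, the matrix $H=\sqrt m\,(O^\top\mathbf 1I_d)^{-1}$ exists and has singular values in $[1,2]$. Define

$$X^\circ=HO^\top U^0/\sqrt m=(\mu/\sqrt r)\,H\Gamma .$$

Here $\Gamma$ is a standard Gaussian $d\times r$ matrix. By construction, $\Pi(U^0-\mathbf 1X^\circ)=0$ and $\|\mathbf 1X^\circ\|_F\le2\|U^0\|_F$. Since $(1-g/2)^{t_0}\le1/\zeta$,

$$\|U^{t_0}-\mathcal M^{t_0}\mathbf 1X^\circ\|_F\le4\|U^0\|_F/\zeta\le\mu\omega/\zeta .$$

Now run (8) with $P_t=0$ for $t<t_0$. Condition (10) holds because $|Z^\star|\le2F$ and $\varepsilon_t\ge1/2$. Let $R$ be the resulting family at time $t_0$, and let $\Psi=M_{t_0-1}\cdots M_0$. Both are deterministic. From (9) and $W\mathcal M=W^2(I+\alpha D^\star)W$, we get

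$$V^{t_0}=R\Psi X^\circ+\mathcal E,\qquad\|\mathcal E\|_F\le\mu\omega/\zeta.\tag{15}$$

#### Step 2: Bounding the signal and noise terms

For $t<t_0$, Lemma 4 gives $M_t=I+\alpha(Z^\star+E_t)$ with $\|E_t\|\le\theta^2\lambda$. Set $\bar T_0=0$ and

$$G_t=\Lambda+Y_0^\top E_tY_{\bar T_t},\qquad \bar T_{t+1}=\bar T_t-\alpha\big(\bar T_t\Lambda-L_{\bar T_t}E_tY_{\bar T_t}\big)(I+\alpha G_t)^{-1}.$$

Then $M_tY_{\bar T_t}=Y_{\bar T_{t+1}}(I+\alpha G_t)$. While $\|\bar T_t\|\le1$, both terms containing $E_t$ have norm at most $2\theta^2\lambda$. Lemma 5 and induction thus give

$$\|\bar T_t\Lambda^{1/2}\|^2\le8\theta^4\lambda\le\theta^2\lambda/16\qquad(t\le t_0).$$

We record three facts.

- The leading block of $\Psi$ is the product of the matrices $I+\alpha G_t$, each with least singular value at least $1+(1-2\theta^2)\beta$.
- Since $L_{\bar T_{t+1}}M_tY_{\bar T_t}=0$, we have $L_{\bar T_{t+1}}M_t=(I+\alpha L_{\bar T_{t+1}}E_tL_0^\top)L_{\bar T_t}$. The first factor has norm at most $1+2\theta^2\beta$.
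- $\sigma_{\min}(M_t)\ge1-\theta^2\beta$.

With $\bar T=\bar T_{t_0}$, they yield

$$\sigma_k(Y_0^\top\Psi)\ge\zeta^{0.9},\qquad\|L_{\bar T}\Psi\|\le\zeta^{0.1},\qquad\sigma_{\min}(\Psi)\ge\zeta^{-0.1}.\tag{16}$$

#### Step 3: Using the random initialization

A standard Gaussian $q\times q$ matrix has least singular value at least $p/(3q^{3/2})$ with probability at least $1-p/3$. Indeed, the distance of each row from the span of the others is distributed as $|\mathcal N(0,1)|$. With that probability, all these distances exceed $p/(3q)$. The sum of their inverse squares equals the squared Frobenius norm of the inverse matrix.

Apply this to an $r\times r$ submatrix of $\Gamma$. Apply it also to a $k\times k$ submatrix of $O'\Gamma$, where the rows of $O'$ form an orthonormal basis of the row space of the deterministic matrix $Y_0^\top\Psi H$. With total probability at least $1-p$, including the event of Step 1,

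$$\|X^\circ\|\le\mu\omega/2,\qquad\sigma_r(X^\circ)\ge\mu\omega^{-2},\qquad\sigma_k(Y_0^\top\Psi X^\circ)\ge\mu\omega^{-2}\zeta^{0.9}.$$

The rest of the proof is deterministic. Let $\bar{\mathcal E}=\operatorname{avg}\mathcal E_i$ and $X=\operatorname{avg}V_i^{t_0}=\Psi X^\circ+\bar{\mathcal E}$. By (15) and (16),

$$\sigma_r(X)\ge\frac{\mu\zeta^{-0.1}}{2\omega^2},\qquad\sigma_k(Y_0^\top X)\ge\sqrt{\ell_0},\qquad\|L_{\bar T}X\|\le\sqrt\nu.\tag{17}$$

In particular, $X^\dagger X=I_r$. The family $\tilde S=(\mathcal E-R\bar{\mathcal E})X^\dagger$ has mean zero and satisfies $V^{t_0}=(R+\tilde S)X$. Using $\|R_i\|\le2$ and $\|\bar{\mathcal E}\|\le\|\mathcal E\|_F/\sqrt m$, we find

$$\|\tilde S\|\le3\|\mathcal E\|_F/\sigma_r(X)\le6\omega^{-15}\le s_*/4 .$$

We add $\tilde S$ to $S^{t_0}$, as Lemma 4 permits.

Finally, consider $P_{t_0}=XX^\top$. By (14) and (17), its leading block satisfies $\ell_0\Lambda\preceq\Sigma\preceq\Lambda$. Moreover, $T=\bar T+L_{\bar T}X(Y_0^\top X)^\dagger$, so

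$$\|T\Lambda^{1/2}\|\le\theta\sqrt\lambda/4+2\omega^{-13}\le\theta\sqrt\lambda/2 .$$

Thus (R1) and (R2) hold with $\varepsilon_{t_0}$. By (11) and (17), $\|\Omega_{t_0}\|\le\nu$.

### B.2 Phase II

In this subsection, set $t_{\max}=\infty$ if $r=k$.

#### Step 1: Propagating regularity

We claim that for $t_0\le t\le t_{\max}$, we have $V^t=R^tX_t$, the matrix $P_t=X_tX_t^\top$ is $\varepsilon_t$-regular, and

$$\|\Omega_t\|\le\nu\prod_{s=t_0}^{t-1}(1+9\theta^2\beta\varepsilon_s).\tag{18}$$

We first check that (18) implies (R3). If $r=k$, then $\Omega_t=0$. Otherwise, split the steps in (13) into two kinds.

If the first entry attains the maximum, then

$$1+9\theta^2\beta\varepsilon_s\le(1+\beta\varepsilon_s/4)^{1/100}=\Big(\frac{1-\varepsilon_{s+1}}{1-\varepsilon_s}\Big)^{1/100}.$$

At every other step, $\varepsilon_s\le2\varepsilon_{\min}$. Those steps together contribute at most $\exp(18\theta^2\beta\varepsilon_{\min}t_{\max})\le2$. Since $1-\varepsilon_s$ is nondecreasing, (12), (6) and $\mu^{0.03}\le\omega^{-12}$ give

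$$\|\Omega_t\|\le2\nu\Big(\frac{1-\varepsilon_t}{\ell_0}\Big)^{1/100}\le\min\big\{8\omega^{-26}(1-\varepsilon_t),\ 4\omega^6\mu^{1.98}\big\}\le\frac{\theta^2\lambda}{2d}\min\{1-\varepsilon_t,\varepsilon_t\}.$$

This implies (R3).

The claim therefore holds at $t_0$. Suppose it holds up to time $t$, with $t+1\le t_{\max}$. Lemma 6 gives (10) through time $t$, so Lemma 4 gives $\|E_t\|\le\theta^2\lambda\varepsilon_t$. By (9), $V^{t+1}=R^{t+1}X_{t+1}$ with $X_{t+1}=M_tX_t$. Lemma 6 now yields (R1), (R2) and (18) at time $t+1$, because increasing $\varepsilon$ only weakens (R1) and (R2). This proves the claim.

#### Step 2: The error bound

Until $\varepsilon_t$ reaches $\varepsilon_{\min}$, each step multiplies $\varepsilon_t/(1-\varepsilon_t)$ by

$$1-\frac{\beta/4}{1+\beta\varepsilon_t/4}\le e^{-\beta/5}.$$

Hence, for $t\ge t_0$,

$$\varepsilon_t\le\max\{\varepsilon_{\min},\ \ell_0^{-1}\zeta^{1/5}e^{-\beta t/5}\}\le\max\{\varepsilon_{\min},\ 4\omega^{-28}\mu^{-2}e^{-\beta t/5}\}.\tag{19}$$

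For $t\ge t_0$ with $t+1\le t_{\max}$, we have $U_i^{t+1}=(I+S_i')X_t$, where $S'=W(S^t+\alpha D^tR^t)$. By (7) and Lemma 4, $\|D_i^t\|\le63mF\varepsilon_t$. Therefore $\|S_i'\|\le2m^{3/2}F\varepsilon_t$. Since $\|P_t\|_F\le6F$,

$$\operatorname{err}_{t+1}\le4F\varepsilon_t+6F\big(4m^{3/2}F+4m^3F^2\big)\varepsilon_t\le\omega^3\varepsilon_t .$$

Together with (19), this proves both assertions for $t>t_0$. For $t\le t_0$, (14) gives $\operatorname{err}_t\le F+1\le\mu^{-2}\zeta^{-1/5}$, which suffices. ∎

## C Proof of Theorem 2

We use a stable-manifold argument in the spirit of [14]. Normalize $Z^\star=xx^\top$ with $\|x\|=1$, and write (3) as $U^{t+1}=\Phi(U^t)$. The points $\pm\mathbf 1x$ are fixed. At both, the Jacobian is the symmetric matrix

$$\mathcal G=W(I-\alpha\mathcal K)W,\qquad\mathcal K=\operatorname{diag}(\mathcal K_i),\qquad\mathcal K_i=\frac2n\sum_{j\in\mathcal D_i}A_jxx^\top A_j .$$

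Let $\mathcal X=\operatorname{range}(W\otimes I_d)$.

**Lemma 7.** *Suppose that $\mathcal M$ is invertible on $\mathcal X$. Let $0<\vartheta\le1$ with $\vartheta<\|\mathcal G\|$. Then the event that $\operatorname{err}_t\to0$ and $\operatorname{err}_t=O(\vartheta^t)$ has probability zero.*

*Proof.* The map $\Phi$ takes values in $\mathcal X$ and depends only on the projection onto $\mathcal X$, so we work in $\mathcal X$. Its Jacobian at $0$ is $\mathcal M$, so its Jacobian determinant is a nonzero polynomial. Hence $\Phi$ is a local diffeomorphism outside a null set, and preimages of null sets are null.

On the event in question, the distance from $U^t$ to $\{\pm\mathbf 1x\}$ is $O(\operatorname{err}_t)$. By continuity of $\Phi$, the nearest of the two points is eventually constant. By symmetry, assume it is $\mathbf 1x$.

Let $\Theta=\|\mathcal G\|$, and let $\mathcal X_1$ be the sum of the eigenspaces of $\mathcal G$ for $\pm\Theta$. On its orthogonal complement $\mathcal X_2$ in $\mathcal X$, the norm of $\mathcal G$ is some $\Theta'<\Theta$. Choose $\eta>0$ with $\Theta-2\eta>\max\{\vartheta,\Theta'+2\eta\}$. Choose a ball about $\mathbf 1x$ on which the Jacobian of $\Phi$ is within $\eta$ of $\mathcal G$.

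Suppose two trajectories stay in this ball, and their difference $z_1+z_2\ne0$, with $z_i\in\mathcal X_i$, satisfies $\|z_1\|\ge\|z_2\|$. After one step,

$$\|z_1^+\|\ge(\Theta-2\eta)\|z_1\|,\qquad\|z_2^+\|\le(\Theta'+2\eta)\|z_1\| .$$

The inequality $\|z_1\|\ge\|z_2\|$ thus persists, and the difference is not $O(\vartheta^t)$.

Consequently, the points whose trajectories stay in the ball and converge at rate $O(\vartheta^t)$ lie on a Lipschitz graph over a subset of $\mathcal X_2$. This set is null, and so are all its iterated preimages. The projection of $U^0$ onto $\mathcal X$ has a density, which completes the proof. ∎

**Part (a).** We may assume $\underline h>0$. Let $G=Q(I-Q)^{-1}$. Choose $i_*$ with $G_{i_*i_*}=\underline h/m$, and let $e$ be the $i_*$-th coordinate vector.

Take a unit vector $v\perp x$, and let $n=d(d+1)/2$. Choose an orthonormal basis $B_1,\dots,B_n$ of the symmetric matrices with $B_1=(xv^\top+vx^\top)/\sqrt2$. Give every agent the matrices $\sqrt nB_2,\dots,\sqrt nB_n$. The remaining measurement matrix is $\sqrt{mn}\,B_1$ for agent $i_*$ and $0$ for the others.

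Then $\delta=0$ and $\mathcal H_i(Z^\star)=Z^\star$. Thus $\mathcal M=W^2\otimes(I+\alpha Z^\star)$ is invertible on $\mathcal X$ for every $\alpha>0$. Also, $\mathcal K_iv=mv$ for $i=i_*$, and $\mathcal K_iv=0$ otherwise.

Put $\psi=1_m-(W-J)(I-Q)^{-1}e/G_{i_*i_*}$. The vector $W\psi=1_m-Ge/G_{i_*i_*}$ vanishes at $i_*$. Moreover,

$$\|W\psi\|^2\ge m,\qquad\|\psi\|^2-\|W\psi\|^2=1/G_{i_*i_*}=m/\underline h .$$

The Rayleigh quotient of $\mathcal G$ at $\psi\otimes v$ is therefore $\|W\psi\|^2/\|\psi\|^2\ge\underline h/(1+\underline h)$, whatever the stepsize. Apply Lemma 7 to every positive rational $\vartheta$ below this value.

**Part (b).** The determinant of $\mathcal M$ on $\mathcal X$ is a polynomial in $\alpha$ that is nonzero at $\alpha=0$. Exclude its finitely many roots.

For unit $u$, the RIP gives

$$u^\top(\operatorname{avg}\mathcal K_i)u=2\big\|\mathcal A\big((ux^\top+xu^\top)/2\big)\big\|^2\ge1/2 .$$

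Some $\mathcal K_i$ therefore has trace at least $d/2$. Its rank is at most $n$, so $\|\mathcal K_i\|\ge d/(2n)$. It follows that

$$\alpha\|W\mathcal KW\|\ge\frac{\alpha d\,[W^2]_{ii}}{2n}>2 .$$

Since $W^2\preceq I$, the matrix $\mathcal G$ has an eigenvalue below $-1$. Apply Lemma 7 with $\vartheta=1$. ∎

## D Proofs of the Intermediate Results

### D.1 Proof of Lemma 1

(i) The eigenvalue sum is the trace of $\sum_{\tau\ge1}Q^\tau$, so it is at most $\underline h\le h$. One of its terms is $\rho^2/(1-\rho^2)$. The last bound follows from $Q^\tau\preceq\rho^{2\tau}(I-J)$. Under transitivity, every $Q^\tau$ has constant diagonal.

(ii) Each $[Q^\tau]_{ii}$ is nonincreasing in $\tau$, so $h_\tau\le\underline h/\tau$. Also, $h_{\tau+s}\le\rho^{2s}h_\tau$. Split the sum defining $h$ at $\tau_0=\lceil1/(1-\rho^2)\rceil\le2+\underline h$. The first part is at most $\underline h(1+\log\tau_0)$, and the tail is at most $\underline h$.

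(iii) We have $h_\tau\gamma^\tau\le\rho^{2\lfloor\tau/2\rfloor}\gamma^\tau h_{\lceil\tau/2\rceil}\le\gamma h_{\lceil\tau/2\rceil}$. Sum over $\tau$. ∎

### D.2 Proof of Lemma 2

*Triangle inequality.* Let $(C,\Xi)$ and $(C',\Xi')$ represent $S$ and $S'$, with $\Xi,\Xi'\ne0$. Put $a=\|\Xi\|/(\|\Xi\|+\|\Xi'\|)$. Then $S+S'$ is represented by $[\sqrt a\,C,\ \sqrt{1-a}\,C']$ and the stack of $\Xi/\sqrt a$ and $\Xi'/\sqrt{1-a}$. This stack has norm at most $\|\Xi\|+\|\Xi'\|$.

*Pooled bounds.* We use the standard block argument, as in [10]. Split the eigendecomposition of a symmetric $B$ into groups $B_j$ of $k$ terms, ordered by decreasing magnitude. Then $\|B_{j+1}\|_F\le\|B_j\|_*/\sqrt k$, so $\sum_j\|B_j\|_F\le|B|$.

Polarization of the RIP gives $|v^\top(\mathcal H(B_j)-B_j)v|\le\delta\|B_j\|_F$ for unit $v$. Hence $\|\mathcal H(B)-B\|\le\delta|B|$. Likewise, $\|\mathcal A(B)\|\le2|B|$. The latter bound extends to all square $B$, because symmetrization preserves $\mathcal A(B)$ and does not increase $|B|$.

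(a) Write $S_i=\sum_lC_{il}\Xi_l$ and $S_i'=\sum_{l'}C'_{il'}\Xi'_{l'}$, and put $B_{ll'}=\Xi_lB\Xi_{l'}'^\top$. By Cauchy–Schwarz,

$$\|\mathcal A_i(S_iBS_i'^\top)\|^2\le\sum_{l,l'}\|\mathcal A_i(B_{ll'})\|^2 .$$

The matrices $B_{ll'}$ do not depend on $i$. Averaging over $i$ therefore bounds the squared residual by $4\sum_{l,l'}|B_{ll'}|^2$.

For the Frobenius part, $(\sum\|B_{ll'}\|_F^2)^{1/2}=\|\Xi B\Xi'^\top\|_F\le\|\Xi\|\|\Xi'\|\|B\|_F$. For the nuclear part, take a singular value decomposition $B=\sum_j\sigma_ju_jv_j^\top$. Minkowski's inequality gives

$$\Big(\sum_{l,l'}\|B_{ll'}\|_*^2\Big)^{1/2}\le\sum_j\sigma_j\|\Xi u_j\|\|\Xi'v_j\|\le\|\Xi\|\|\Xi'\|\|B\|_* .$$

Combine the two parts and take infima.

(b) For unit $u,v$, we have $u^\top S_i^\top D_iS_i'v=\langle\mathcal A_i(\Delta_i),\mathcal A_i(S_iuv^\top S_i'^\top)\rangle$. Average over $i$, and use Cauchy–Schwarz, (a) and $|uv^\top|\le2$.

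(c) View $\hat Q=Q^{\tau/2}\otimes I_d$ as a family of $d\times md$ blocks. The rows of $Q^{\tau/2}$ have squared norm at most $h_\tau/m$, so $\|\hat Q\|_{\rm net}^2\le h_\tau/m$. Now write $Q^\tau DS=\hat Q\cdot m\operatorname{avg}\hat Q_i^\top D_iS_i$ and apply (b). ∎

### D.3 Proof of Lemma 3

Write $z=\mathbf 1x/\sqrt m+y$ with $y$ of mean zero. Let $\mathsf e=y^\top(I-Q)y$, so that $g\|y\|^2\le\mathsf e\le\|y\|^2$.

The family $\tilde y=\sqrt m(W-J)y$ factors as $\sqrt m(W-J)(I-Q)^{-1/2}\cdot(I-Q)^{1/2}y$. The rows of the first factor have squared norm at most $\underline h$. Hence $\|\tilde y\|_{\rm net}\le\sqrt{h\mathsf e}$. Moreover,

$$z^\top(\mathcal M-I)z+\mathsf e=\alpha\operatorname{avg}\,(x+\tilde y_i)^\top D_i^\star(x+\tilde y_i).$$

We have $\|\mathcal A(Z^\star)\|\le2F$ and $\|\mathcal H(Z^\star)\|\le3/2$. By Lemma 2(b) and (6),

$$\big|z^\top(\mathcal M-I)z+\mathsf e\big|\le\tfrac32\alpha\|x\|^2+16\alpha F\sqrt{h\mathsf e}\,\|x\|+8\alpha Fh\mathsf e\le2\alpha\|x\|^2+\tfrac12\mathsf e.\tag{20}$$

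The middle term was bounded by $\mathsf e/4+256\alpha^2F^2h\|x\|^2$.

It follows that $-\frac12I\preceq\mathcal M\preceq(1+2\alpha)I$. Taking $x=0$ in (20), the min-max principle shows that at most $d$ eigenvalues exceed $1-g/2$. Let $\Pi$ project onto their eigenspaces. Then $\|\mathcal M(I-\Pi)\|\le1-g/2$.

Taking $y=0$ gives

$$\tfrac g2\|(I-\Pi)z\|^2\le z^\top\big((1+2\alpha)I-\mathcal M\big)z\le4\alpha\|z\|^2 .$$

Since $\alpha\le cg$, we get $\|\Pi z\|\ge\|z\|/2$ for all such $z$. In particular, $\Pi$ has rank $d$. ∎

### D.4 Proof of Lemma 4

We argue by induction. Suppose that at some time (10) holds and $\sigma:=\|S\|_{\rm net}\le s_*\varepsilon$. Then $\|R\|_{\rm net}\le2$ and $|P|\le6F$.

Put $\Delta_i'=R_iPR_i^\top-P=S_iPR_i^\top+PS_i^\top$. Lemma 2(a) gives $\operatorname{res}(\Delta')\le36F\sigma$, and hence $\operatorname{res}(\Delta)\le44F\varepsilon$. The perturbation is

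$$E=(\mathcal H-\mathrm{Id})(Z^\star-P)-\operatorname{avg}\mathcal H_i(\Delta_i')+\operatorname{avg}D_iS_i .$$

By Lemma 2 and (6),

$$\|E\|\le4\delta F\varepsilon+144F\sigma+176F\sigma\le\theta^2\lambda\varepsilon .$$

In particular, $\|M-I\|\le3\alpha$, so $M$ is invertible.

Assume these bounds at all times before $t$. Unrolling (8),

$$S^t=\alpha\sum_{\tau=1}^tQ^\tau D^{t-\tau}R^{t-\tau}M_{t-\tau}^{-1}\cdots M_{t-1}^{-1}+1_{\{t\ge t_0\}}\,Q^{t-t_0}\tilde S\,M_{t_0}^{-1}\cdots M_{t-1}^{-1}.$$

Let $\gamma=1+4\alpha$. Then $\|M_s^{-1}\|\varepsilon_s/\varepsilon_{s+1}\le\gamma$, and $\gamma\rho\le1$ by (6). Lemmas 2(c) and 1(iii) give

$$\frac{\|S^t\|_{\rm net}}{\varepsilon_t}\le352\,\alpha F\sum_{\tau\ge1}h_\tau\gamma^\tau+2\|\tilde S\|\le800\,\alpha Fh+\frac{s_*}2\le s_* .\qquad∎$$

### D.5 Proof of Lemma 5

Fix a unit vector $u$. Put $a=T^\top u$, $q=\Lambda a$, $e=E'^\top u$, $v=q-e$ and $z=(I+\alpha G)^{-\top}v$. Then $\tilde T^\top u=a-\alpha z$ and $\|z-v\|\le0.03\|v\|$. Therefore

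$$\|\Lambda^{1/2}(a-\alpha z)\|^2-\|\Lambda^{1/2}a\|^2\le\alpha\big(-2q^\top v+0.06\|q\|\|v\|+0.02\|v\|^2\big)\le\alpha\big(2\|e\|^2-\|q\|^2\big).$$

The last step uses $-2q^\top v=\|e\|^2-\|q\|^2-\|v\|^2$ and $\|q\|\|v\|\le2\|v\|^2+\|e\|^2$. Finally, $\|q\|^2\ge\lambda\|\Lambda^{1/2}a\|^2$. Take the supremum over $u$. ∎

### D.6 Proof of Lemma 6

*Size of the error.* By (R1), $\|\Sigma-\Lambda\|_F\le\varepsilon F$ and $\|\Sigma\|_F\le2F$. By (R2), $\|T\|\le\theta\varepsilon$. Thus $Y_T\Sigma Y_T^\top-Z^\star$ has rank at most $2k$, Frobenius norm at most $1.05\,\varepsilon F$, and operator norm at most $1.05\,\varepsilon$. Since $|\Omega|\le2d\|\Omega\|\le2\theta^2\varepsilon$, the first two assertions follow.

*The rank-$k$ part.* Put $K=I+T^\top T$ and $\tilde E=E-\operatorname{diag}(0,\Omega)$. The matrices $E_1=Y_0^\top\tilde EY_T$ and $E_2=L_T\tilde EY_T$ have norm at most $3\theta^2\lambda\varepsilon$. Direct multiplication gives $MY_T=Y_{\tilde T}B$, where

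$$G=\Lambda-\Sigma K+E_1,\qquad B=I+\alpha G,\qquad\tilde T=T-\alpha(T\Lambda-E_2)B^{-1}.$$

We have $\|G\|\le\|\Lambda^{-1/2}G\|\le\varepsilon+2\theta^2\varepsilon+3\theta^2\varepsilon\le2\varepsilon$. Lemma 5 yields

$$\|\tilde T\Lambda^{1/2}\|\le(1-0.49\beta)\,\theta\varepsilon\sqrt\lambda.\tag{21}$$

For $\eta\in\{1-\varepsilon,1+\varepsilon\}$, put $\Gamma_\eta=\Lambda^{-1}-\eta\Sigma^{-1}$. Using $\Lambda^{-1}\Sigma=\eta I+\Gamma_\eta\Sigma$, we obtain the identity

$$B^\top\Lambda^{-1}B=\eta\Sigma^{-1}+(I-\alpha\Sigma K)^\top\Gamma_\eta(I-\alpha\Sigma K)+2\alpha(1-\eta)I+\alpha\mathcal R_\eta,$$

where

$$\mathcal R_\eta=-2\eta T^\top T+\Lambda^{-1}E_1+E_1^\top\Lambda^{-1}+\alpha\big(G^\top\Lambda^{-1}G-K\Sigma\Gamma_\eta\Sigma K\big).$$

The matrix $\Sigma\Gamma_\eta\Sigma=\Sigma^{1/2}(\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}-\eta I)\Sigma^{1/2}$ has norm at most $4\varepsilon$. Hence $\|\mathcal R_\eta\|\le(10\theta^2+9\alpha)\varepsilon\le\varepsilon$.

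By (R1), $\Gamma_{1-\varepsilon}\succeq0\succeq\Gamma_{1+\varepsilon}$ and $I\succeq(1-\varepsilon)\lambda\Sigma^{-1}$. With $\chi=\beta\varepsilon(1-\varepsilon)$, the identity gives

$$(1-\varepsilon+\chi)\Sigma^{-1}\preceq B^\top\Lambda^{-1}B\preceq(1+\varepsilon-\chi)\Sigma^{-1}.$$

Equivalently,

$$(1-\varepsilon+\chi)\Lambda\preceq B\Sigma B^\top\preceq(1+\varepsilon-\chi)\Lambda.\tag{22}$$

*The noise part.* We have $P^+=Y_{\tilde T}B\Sigma B^\top Y_{\tilde T}^\top+bb^\top$, where $b=ML_0^\top\Omega^{1/2}$ has blocks

$$b_1=\alpha(E_{12}-\Sigma T^\top)\Omega^{1/2},\qquad b_2=(I-\alpha P_{22}+\alpha E_{22})\Omega^{1/2}.$$

By (R1) and (R2), $\|\Lambda^{-1/2}b_1\|\le3\alpha\theta\varepsilon\sqrt\lambda\,\|\Omega\|^{1/2}$. Since $0\preceq P_{22}\preceq I$, (21) then gives

$$\|L_{\tilde T}b\|=\|b_2-\tilde Tb_1\|\le(1+4\theta^2\beta\varepsilon)\|\Omega\|^{1/2}.$$

By (11), $\|\Omega^+\|\le\|L_{\tilde T}b\|^2\le(1+9\theta^2\beta\varepsilon)\|\Omega\|$.

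Next, $\Sigma^+=B\Sigma B^\top+b_1b_1^\top$, and (R3) gives $b_1b_1^\top\preceq\frac\chi2\Lambda$. With (22), this proves (R1) for $\varepsilon^+$.

Finally, (11) gives $T^+-\tilde T=L_{\tilde T}b\,b_1^\top(\Sigma^+)^{-1}$. Using $\Sigma^+\succeq(1-\varepsilon)\Lambda$ and (R3),

$$\|(T^+-\tilde T)\Lambda^{1/2}\|\le\frac{6\alpha\theta\varepsilon\sqrt\lambda\,\|\Omega\|}{1-\varepsilon}\le6\theta^2\beta\cdot\theta\varepsilon\sqrt\lambda .$$

Adding (21), we conclude that $\|T^+\Lambda^{1/2}\|\le(1-\beta/4)\theta\varepsilon\sqrt\lambda\le\theta\varepsilon^+\sqrt\lambda$, which is (R2). ∎
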